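# Limits of Penalized Synthetic Controls on Truncated Data: Sharp Signal Margins in a Gaussian Mixture of Zero Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Karmakar, Mukherjee and Kar (2023) analyze a penalized synthetic control (SC) in a truncated factor model whose latent groups have different patterns of zeros. With $C$ controls, $T$ periods and Gaussian noise of variance $\sigma^2$, they require a margin of $2\sigma\sqrt{\log(CT)}$ between the signal and the truncation point. We determine how far this margin can be lowered. We assume that dampening is either absent or full, that every group has at least $n$ controls with $n$ fixed, and that convex-hull and factor regularity conditions hold. The critical margin for predicting the counterfactual within $O(\sigma\sqrt{\log(CT)})$, with probability tending to one, is then $\sigma\sqrt{2\log N}+o(\sigma)$. Here $N=\max(C,T)$ for penalties that compare the treated unit with one control at a time, and $N=\max\{C,(TC^{n-1})^{1/n}\}$ for arbitrary convex weights computed from pre-treatment data. For arbitrary estimators, $N=\max(C,T^{1/n})$ when the number of groups is at most a fixed $L\ge3$. When the number of groups is unrestricted, no estimator has a smaller critical margin than a screened SC that we construct.

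**Keywords:** donor selection; latent structure; minimax lower bound; penalized estimation; planted matching

## 1 Introduction

Unit-level payment histories contain many zeros. Some are structural: a manufacturer has paused its contact with a class of physicians. Others occur by chance, when noise wipes out a small expected payment. Only structural zeros tell us which controls will behave like the treated unit after treatment.

The SC method (Abadie et al., 2010) predicts a treated unit's counterfactual by a convex combination of controls. Penalties are a standard way to keep dissimilar controls out of this combination (Abadie and L'Hour, 2021). In a study of payments to physicians, Karmakar et al. (2023), henceforth KMK, introduced a penalty on mismatched zeros and a truncated additive mixture model to justify it. They state an $O(\sqrt{\log T})$ error bound holding with probability $1-1/T$, and argue that the unpenalized SC has no such guarantee. Their margin, $2\sigma\sqrt{\log(CT)}$, is so large that the whole panel typically contains no chance zero.

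### 1.1 The Signal Needed to Match on Zero Patterns

We ask how small the margin can be, and whether a better penalty suffices to get there. As in KMK, two groups may differ in a single pre-treatment period. Grouped panel methods that accumulate separation over many periods (Bonhomme and Manresa, 2015) therefore do not answer the question. Our contributions hold under conditions B1–B5 of Section 2.1, with at least $n$ controls per group and $n$ fixed.

1. We find the minimax failure probability of *pairwise* penalties, up to constants and a negligible remainder (Theorem 1(a)). At confidence $1-1/T$, KMK's margin is first-order optimal for this class exactly when $\log C=o(\log T)$.

2. We prove a lower bound for all convex weights computed from pre-treatment data. A polynomial-time screened SC attains it, up to a logarithm in one term and the same remainder (Theorem 1(b)). The number of groups can be arbitrary. For $n\ge2$ and confidence $1-1/T$, KMK's margin can be divided by $\sqrt2$, and by no larger constant.

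3. We find the critical margin for all estimators when the number of groups is fixed and when it is unrestricted (Theorem 2 and Corollary 1). In the first case, choosing controls by their post-treatment outcomes can beat every SC. In the second case it cannot.

We know of no earlier lower bound in this model that covers a class of estimators. Our second-moment calculations are of the kind used for hidden submatrices (Butucea and Ingster, 2013). The hardest case involves a perfect matching planted in a random hypergraph, a model studied by Adomaityte et al. (2022). Addario-Berry et al. (2026) and Villani and Yang (2026) test a planted matching against pure noise with the same mean edge count. That test remains feasible until the degree is about the square root of the number of vertices. We need a different comparison, between a complete matching and one with a single block missing. Lemma 3 shows that, in our sparse setting, these are indistinguishable as soon as the degree diverges. Its first step adapts the Bayesian proof, by Mossel et al. (2022), of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021).

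### 1.2 Organization of the paper

Section 2 gives the model, the estimators and the risk bounds. Section 3 converts the bounds into margins and explains where they come from. Section 4 discusses limitations. All proofs are in the supplement, and none uses a result of KMK.

## 2 Methodology

### 2.1 Set-up and notations

There is one treated unit $b$ and a set $\mathcal C=\{1,\dots,C\}$ of controls. In KMK's model, the untreated outcomes are

$$y_{it}=\max(f_{it}+\delta_{it}+\epsilon_{it},\,0),\qquad f_{it}=\phi_i'\mu_t,\qquad t=1,\dots,T.$$

Here $\phi_i,\mu_t\in\mathbb R^K$, and the $\epsilon_{it}$ are independent $N(0,\sigma^2)$. Units in the same latent group share the dampening sequence $(\delta_{it})_{t\le T}$. Periods $t<T$ are pre-treatment. We observe every $y_{it}$ except $y_{bT}$, which is to be predicted. Write $y_i=(y_{it})_{t<T}$, $q_{it}=I\{\delta_{it}<0\}$ and $f^*=\max_{i,t}f_{it}$. We call $(q_{it})_{t<T}$ the *pattern* of unit $i$.

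For a margin $\gamma>0$, let $\Theta$ be the set of parameters satisfying the following conditions.

**B1.** $f_{it}\ge\gamma$ for all $i,t$.

**B2.** Each $\delta_{it}$ is either $0$ or at most $-f^*-\gamma$.

**B3.** There are at most $L$ groups. They have distinct patterns, and each contains at least $n$ controls.

**B4.** $\phi_b$ is a convex combination of the loadings of the controls in $b$'s group.

**B5.** If $\mathcal P\subseteq\{1,\dots,T-1\}$ omits at most $T/\Lambda$ pre-treatment periods, then for all $v\in\mathbb R^K$,
$$(\mu_T'v)^2\le \Lambda^2T^{-1}\sum_{t\in\mathcal P}(1-q_{bt})(\mu_t'v)^2 .$$

B1 is KMK's condition A1 with a free margin. B2 requires of every dampened cell the depth that their A3–A4 require of some cells. B4 and B5 make prediction possible when the groups are known.

Throughout, $n\ge1$, $K\ge2$ and $\Lambda\ge4$ are fixed, $C\ge4n$, and $3\le L\le C/n$. Taking $L=\lfloor C/n\rfloor$ leaves the number of groups unrestricted. With $\Phi$ the standard normal distribution function, put

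$$p=\Phi(-\gamma/\sigma),\qquad \ell=\log(CT),\qquad \eta=(CT)^{-3},\qquad \tau=14\Lambda\sigma\sqrt\ell .$$

Let $x_{it}=I\{y_{it}=0\}$ and $x_i=(x_{it})_{t<T}$. Unit $i$ *flips* at $t$ if $x_{it}\ne q_{it}$. Flips are independent, and each has probability at most $p$.

We compare three nested classes of estimators.

- **Pairwise penalized SC (pw).** Here $\hat y_{bT}=\sum_c\hat w_cy_{cT}$, where $\hat w$ minimizes over the simplex
$$F(w)=\Big\|y_b-\sum_cw_cy_c\Big\|^2+\sum_cw_c\,\pi_c(y_b,y_c).\tag{1}$$
The $\pi_c$ are arbitrary real measurable functions, and ties are broken using pre-treatment data. This class contains the unpenalized SC and, with non-random tuning parameters, the penalties of KMK and of Abadie and L'Hour (2021).
- **General SC (sc).** The simplex weights are any function of the pre-treatment data. This class includes penalties tuned by pre-treatment cross-validation.
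- **All estimators (all).** Any function of the observed data is allowed.

The minimax failure probability of a class is

$$R_{\rm class}=\inf_{\hat y_{bT}\in{\rm class}}\ \sup_{\theta\in\Theta}\ P_\theta\big(|\hat y_{bT}-y_{bT}|>\tau\big).$$

### 2.2 Proposed Screened Synthetic Control Method

The method holds a mismatch against a control only when other controls corroborate it. For $W\subseteq\mathcal C$, let $\mathcal S(W)$ be the set of periods $t<T$ in which at least $n$ controls of $W$ are zero and at least $n$ are positive. For $c\in W$, define

$$\hat d_W(c)=\max_{G,G'}\#\{t<T:\ x_{it}\ne x_{bt}\text{ for all }i\in G,\ \ x_{it}=x_{bt}\text{ for all }i\in G'\}.$$

The maximum is over $n$-subsets $G,G'$ of $W$ with $c\in G$, and is zero if there are none. Let $r_j=30n\ell\,4^j$, and let $J$ be the least $j\ge0$ with $r_j\ge T$.

1. *Peel.* Set $A_j=\mathcal C$ for $j\ge J$. For $j=J-1,\dots,0$, set
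$$A_j=\{c\in A_{j+1}:\hat d_{A_{j+2}}(c)\le2r_j\}.$$
2. *Match.* Keep the controls $c\in A_0$ with $x_{ct}=x_{bt}$ for all $t\in\mathcal S(A_1)$.
3. *Fit.* Minimize $\|y_b-\sum_cw_cy_c\|$ over simplex weights on the retained controls. If none is retained, use any weights.

Peeling uses witnesses from the larger set $A_{j+2}$. A control therefore cannot escape removal because its group-mates were removed just before it. For fixed $n$ the method runs in polynomial time, and it does not need $L$, $\gamma$ or $\sigma$.

### 2.3 Risk properties and the role of the margin

By B4 and Carathéodory's theorem, $\phi_b=\sum_cw_c^*\phi_c$ for simplex weights $w^*$ on at most $K+1$ controls of $b$'s group. The first lemma reduces prediction to choosing a pool that contains them.

**Lemma 1.** *Under B1–B5, the following holds on an event of probability at least $1-\eta/2$. Let $A\subseteq\mathcal C$ contain the support of $w^*$, and let $\mathcal P$ be as in B5. Suppose that $q_{ct}=q_{bt}$ for all $c\in A$ and $t\in\mathcal P\cup\{T\}$. Then least squares simplex weights on $A$, fitted over $\mathcal P$, have error at most $\tau$.*

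Let $d_c$ be the Hamming distance between the patterns of $c$ and $b$, and let $\mathcal B(r)=\{c:d_c\le r\}$.

**Lemma 2.** *Assume B1–B3, $Lp\le1/(3000n)$ and $Tp^n\le1$. With probability at least $1-\eta$,*
$$\mathcal B(r_j)\subseteq A_j\subseteq\mathcal B(r_{j+1})\qquad\text{for all }j\ge0 .$$

**Theorem 1.** *Under B1–B5, there are positive constants $a_1,a_2,T_0$, depending only on $(n,K,\Lambda)$, such that the following hold for all $T\ge T_0$ and $\gamma>0$.*

*(a) For pairwise penalties,*
$$a_1\min\{1,(C+T)p\}-\eta\ \le\ R_{\rm pw}\ \le\ a_2\{(C+T)p+\eta\}.$$

*(b) For general synthetic controls,*
$$a_1\min\{1,\,Cp+TC^{n-1}p^n\}\ \le\ R_{\rm sc}\ \le\ a_2\{(C+L\ell)p+TC^{n-1}p^n+\eta\}.$$
*The screened SC satisfies this upper bound.*

General estimators require a different construction. Take $nm$ units and $s\ge m$ periods. A *schedule* is a map $\omega$ from units to periods whose nonempty fibres, called blocks, all have size $n$. Draw $\omega$ uniformly. Let $P$ be the law of the array of zeros when every cell $(c,\omega(c))$ is forced to be zero and every other cell is independently zero with probability $p$. Define $Q$ in the same way, except that the block containing unit 1 is not forced.

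**Lemma 3.** *With $D=s\,m^{n-1}p^n$, the total variation distance satisfies*
$$\mathrm{TV}(P,Q)\le2nmp+3^{n+1}D^{-1/6}.$$

**Theorem 2.** *Assume B1–B5.*

*(a) If $T\to\infty$ and $Cp+TL^{n-1}p^n\to\infty$, then $\liminf R_{\rm all}\ge1/2$.*

*(b) There are constants $a_3,T_1$, depending only on $(n,K,\Lambda,L)$, such that for $T\ge T_1$,*
$$R_{\rm all}\le a_3\{\ell Cp+Tp^n+\eta\}.$$

The failures in these lower bounds are large. The lower bounds in Theorems 1(b) and 2(a) hold with any finite tolerance in place of $\tau$. The one in Theorem 1(a) holds for tolerances up to $\max(\tau,\sigma T^{1/4})$.

## 3 Results

### 3.1 Critical margins

Let $T\to\infty$, with $C$ varying arbitrarily. Call $\gamma^*$ a *critical margin* for a class if, for every fixed $\varepsilon>0$, its minimax failure probability tends to zero at $\gamma=\gamma^*+\varepsilon\sigma$ and stays bounded away from zero at $\gamma=\gamma^*-\varepsilon\sigma$.

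**Corollary 1.** *Under B1–B5, $\gamma^*=\sigma\sqrt{2\log N}$ is a critical margin, with $N$ as in Table 1.*

Table 1: Critical margins. The last column gives $(\gamma^*)^2/(\sigma^2\log T)$ for $n=2$ and $C=\sqrt T$. For KMK's margin this ratio is 6.

| Class | Bound on groups | $N$ | Example |
|---|---|---|---|
| Pairwise penalized SC | any $L$ | $\max(C,T)$ | 2 |
| General SC | any $L$ | $\max\{C,(TC^{n-1})^{1/n}\}$ | 3/2 |
| All estimators | $L=\lfloor C/n\rfloor$ | $\max\{C,(TC^{n-1})^{1/n}\}$ | 3/2 |
| All estimators | $L$ fixed | $\max(C,T^{1/n})$ | 1 |

For fixed $L$, the three classes differ to first order whenever $n\ge2$ and $C=T^\beta$ with $0<\beta<1$. The next result uses KMK's confidence level.

**Corollary 2.** *Under B1–B5, the infimum of the margins at which the minimax failure probability is at most $1/T$ equals*

- *$\sigma\sqrt{2\log\{T\max(C,T)\}}+o(\sigma)$ for pairwise penalties;*
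- *$\sigma\sqrt{2\log(CT)}+o(\sigma)$ for general synthetic controls, if $n\ge2$.*

### 3.2 Mechanism

Each term in the bounds counts one kind of coincidence. About $Cp$ wrong controls imitate a given structural zero of the treated unit. A right control has about $Tp$ chance zeros, and a pairwise penalty cannot tell them from structural ones. Corroboration dismisses a chance zero unless $n-1$ other controls share it, and about $TC^{n-1}p^n$ such coincidences involve a given control.

With few groups, the controls' post-treatment zeros show which sets of controls are worth comparing. This removes the factor $C^{n-1}$. With many small groups the factor returns, because chance zeros let the controls be regrouped in many ways.

## 4 Discussion

SC weights are valued partly because they can be fixed before post-treatment outcomes are seen (Abadie, 2021). Table 1 gives the exact cost of this restriction in our model. It also shows that when $C\ge T$, as in KMK's data, the three critical margins coincide. The gains from screening arise in long panels.

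Our results are worst-case statements with $n$ fixed. The upper bounds use B2, B4 and B5, so they do not cover partial dampening. The lower bounds hold in every larger parameter space. Theorem 2(a) applies to every $L$, but we do not claim it is sharp for $L$ between the two cases of Table 1.

---

# Supplement

## S1 Proofs of the Upper Bounds

**Notations.** Take $\sigma=1$ and put $\bar\epsilon=3\sqrt\ell$. The event $\mathcal N=\{\max_{i,t}|\epsilon_{it}|\le\bar\epsilon\}$ fails with probability at most $(C+1)Te^{-9\ell/2}\le\eta/2$.

Let $V(r)$ be the set of periods $t<T$ with $q_{ct}\ne q_{bt}$ for some $c\in\mathcal B(r)$. This set is non-random, and $|V(r)|\le Lr$. Controls in $b$'s group are called *right*, and the others *wrong*. For each wrong group $h$, fix a period $t_h<T$ where its pattern differs from $b$'s.

**Proof of Lemma 1.** Put $\theta_{it}=(1-q_{it})f_{it}$. By B1 and B2, $\theta_{it}=\max(f_{it}+\delta_{it},0)$, so $|y_{it}-\theta_{it}|\le\bar\epsilon$ on $\mathcal N$.

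The residual norm of $w^*$ over $\mathcal P$ is at most $2\bar\epsilon\sqrt T$, and hence so is that of the least squares weights $\hat w$. With $v=\phi_b-\sum_c\hat w_c\phi_c$, the triangle inequality gives
$$\sum_{t\in\mathcal P}(1-q_{bt})(\mu_t'v)^2\le16\bar\epsilon^2T .$$
By B5, $|\mu_T'v|\le4\Lambda\bar\epsilon$. The error is therefore at most $(4\Lambda+2)\bar\epsilon\le\tau$. ∎

**Proof of Lemma 2.** By Chernoff's bound, a sum of independent indicators with mean at most $k/e^2$ reaches $k$ with probability at most $e^{-k}$. Consider two events.

(i) For every $0\le j<J$, each unit flips at most $r_j/(6n)$ times in $V(r_{j+3})$.

(ii) For every $n$-set of controls, there are at most $r_0/4$ periods in which all its members flip.

In (i), the mean is at most $64Lr_jp\le r_j/(6ne^2)$. In (ii), it is at most $Tp^n\le1$. So the probability that either event fails is at most
$$(C+1)\sum_{j\ge0}(CT)^{-5\cdot4^j}+C^n(CT)^{-7.5n}\le\eta .$$

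On (i) and (ii), we use downward induction on $j$. The claim is trivial for $j\ge J$. For $j<J$, the induction hypothesis gives
$$\mathcal B(r_{j+1})\subseteq A_{j+1}\subseteq\mathcal B(r_{j+2})\subseteq A_{j+2}\subseteq\mathcal B(r_{j+3}).$$

Let $d_c\le r_j$, so that $c\in A_{j+1}$. Fix $G\ni c$ and $G'$ in $A_{j+2}$. Inside $V(r_{j+3})$, the indicators $x_{ct}$ and $x_{bt}$ differ at most $d_c+r_j/3$ times. Outside $V(r_{j+3})$, every member of $G\cup G'$ has $q_{it}=q_{bt}$. A period there is counted only if all of $G$ flip or all of $G'$ flip. Hence $\hat d_{A_{j+2}}(c)\le r_j+r_j/3+r_0/2\le2r_j$, and $c\in A_j$.

Now let $c\in A_{j+1}$ have $d_c>4r_j$. Its whole group lies in $\mathcal B(r_{j+2})\subseteq A_{j+2}$. Choose $G\ni c$ in that group and $G'$ among the right controls. The $d_c$ periods where the two patterns differ lie in $V(r_{j+3})$. Each is counted unless one of the $2n+1$ units in $G\cup G'\cup\{b\}$ flips there. Hence $\hat d_{A_{j+2}}(c)\ge d_c-r_j/2>2r_j$, and $c\notin A_j$. ∎

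**Proof of the upper bound in Theorem 1(a).** Use the penalty
$$\pi_c=\big(\|y_c-y_b\|^2+13T\bar\epsilon^2\big)\,I\{x_c\ne x_b\}.$$
Outside an event of probability $(K+2)Tp+Cp+\eta$, three things hold: $\mathcal N$ occurs, neither $b$ nor any control in the support of $w^*$ ever flips, and no member of a wrong group $h$ flips at $t_h$. The pool $A=\{c:x_c=x_b\}$ then contains the support of $w^*$ and no wrong control. Moreover, $F(\hat w)\le F(w^*)\le4T\bar\epsilon^2$.

Let $u=\sum_c\hat w_c(y_c-y_b)$. By the first-order conditions, $2\langle u,y_c-y_b\rangle+\pi_c$ is constant on the support of $\hat w$. Averaging with weights $\hat w$ shows that this constant is at most $2F(\hat w)$. Thus, on the support,
$$\pi_c\le2F(\hat w)+\|u\|^2+\|y_c-y_b\|^2\le12T\bar\epsilon^2+\|y_c-y_b\|^2 .$$
So $\hat w$ is supported on $A$, where the penalty vanishes, and Lemma 1 applies. ∎

**Proof of the upper bound in Theorem 1(b).** We may assume the conditions of Lemma 2, since otherwise the bound is trivial for large $a_2$. Work on the event of that lemma.

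*Wrong controls are removed.* Fix $n$ right controls. Suppose that, for every wrong group $h$, there is no flip at $t_h$ among these controls, $b$, and the members of $h$. This fails with probability at most $\{C+(n+1)L\}p\le3Cp$. If $h$ meets $A_0$, then it lies in $\mathcal B(r_1)\subseteq A_1$. So $t_h\in\mathcal S(A_1)$, and the matching step removes all members of $h$.

*A given right control is kept.* A right control $c$ lies in $A_0$. It is removed only if $c$ or $b$ flips at some $t\in\mathcal S(A_1)$. The periods in $V(r_2)$ contribute probability at most $2Lr_2p$.

For $t\notin V(r_2)$, all controls of $A_1$ have the same $q_{it}$, so $t\in\mathcal S(A_1)$ requires $n$ of them to flip. Then $c$ or $b$ flips together with $n-1$ other controls. Over all periods, this has probability at most $2TC^{n-1}p^n$.

Take a union bound over the support of $w^*$ and apply Lemma 1. ∎

**Proof of Theorem 2(b).** If $C>T$, use Theorem 1(a). So assume $C\le T$ and, as before, the conditions and the event of Lemma 2.

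*An initial pool of whole groups.* Let $j$ be the least index with $A_j=A_{j+1}$, and put $A=A_j$. By Lemma 2, $A=\mathcal B(r_{j+1})$, which is a union of groups.

The chain $\mathcal B(r_0)\subseteq\mathcal B(r_2)\subseteq\dots\subseteq\mathcal B(r_{2L})$ has at most $L-1$ strict inclusions. Also, $\mathcal B(r_i)=\mathcal B(r_{i+2})$ forces $A_i=A_{i+1}$. Hence $A\subseteq\mathcal B(r_{2L})$. Put $V=V(r_{2L})$, so that $|V|=O(\ell)$.

For a nonempty set $U$ of controls, let $k(U)=\max(n,\lceil|U|/L\rceil)$. If $U$ is a union of groups, its largest group has at least $k(U)$ members. We impose three more events.

(i) No unit flips in $V\cup\{T\}$. This fails with probability $O(\ell Cp)$.

(ii) For no union of groups $U$ do $k(U)$ of its members flip in the same period. Since $\binom{|U|}{k(U)}\le(eL)^{k(U)}$ and $eLp\le1$, this fails with probability at most $2^LT(eLp)^n$.

(iii) At most $T/(2\Lambda)$ periods contain a flip of a control. By Markov's inequality, this fails with probability at most $2\Lambda Cp$.

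*Elimination.* Let $A^{(a)}=\{c\in A:x_{cT}=a\}$ for $a=0,1$. While both sets are nonempty, find $t<T$ and $z\in\{0,1\}$ such that at least $k(A^{(0)})$ members of $A^{(0)}$ have $x_{ct}=z$ and at least $k(A^{(1)})$ members of $A^{(1)}$ have $x_{ct}=1-z$. Then replace $A$ by $\{c\in A:x_{ct}=x_{bt}\}$. If no such pair exists, output zero.

Suppose $A$ is a union of groups. By (i), so are $A^{(0)}$ and $A^{(1)}$. Their largest groups differ at a period of $V$, so a suitable pair $(t,z)$ exists. By (ii), every suitable $t$ lies in $V$. By (i), the update therefore keeps $b$'s group, removes only whole groups, and removes at least one. The process ends with a union of groups that contains all right controls and has $q_{cT}=q_{bT}$ throughout.

*Fit.* Let $\mathcal P$ be the set of pre-treatment periods outside $\mathcal S(A)$. By (i), any period where a group of $A$ differs from $b$'s group lies in $\mathcal S(A)$. By (iii), $|\mathcal S(A)|\le|V|+T/(2\Lambda)\le T/\Lambda$ for $T\ge T_1$. Fit least squares weights on $A$ over $\mathcal P$ and apply Lemma 1. ∎

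## S2 Proofs of the Lower Bounds

**The common design.** We use two factors, padding with zeros if $K>2$. Period 1 has $\mu_1=(1,0)$ and is dampened for every unit. The next $s_0=\lfloor(T-2)/2\rfloor$ periods are *low*, with $\mu_t=(1,0)$. The rest, including $T$, are *high*, with $\mu_t=(0,1)$. No high pre-treatment period is dampened, so B5 holds for $T\ge8$.

Every loading is $(\gamma,M)$ or $(\gamma,2M)$. We let $M\to\infty$ with the estimator and all other quantities fixed. Some right control always has loading $\phi_b$, so B4 holds. We set $\delta=-\infty$ in dampened cells. This is allowed because the laws converge in total variation as $\delta\to-\infty$.

An undampened low cell is zero with probability exactly $p$. Given the locations of the zeros, the positive values have the same law under all the priors we compare. So likelihood ratios depend only on the zeros.

We use two elementary facts. First, if $G,G'$ are independent uniform $k$-subsets of an $m$-set, then
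$$\mathbb E\,p^{-|G\cap G'|}\le\sum_{j=0}^k\binom kj\Big(\frac{k}{mp}\Big)^j=\Big(1+\frac k{mp}\Big)^k.\tag{S1}$$
Second, if $Z_1,Z_2$ are i.i.d., nonnegative and have mean one, then
$$\mathbb E\min(Z_1,Z_2)\ge1/(2\,\mathbb EZ_1^2).\tag{S2}$$
To prove (S2), put $a=\mathbb EZ_1^2/2$. Since $(z-a)_+\le z^2/(4a)$, we have $\int_0^a\Pr(Z_1>z)\,dz\ge1/2$. Cauchy–Schwarz then gives $\int_0^a\Pr(Z_1>z)^2dz\ge1/(4a)$.

**Proof of the lower bound in Theorem 1(b).**

*The term $Cp$.* Give loading $(\gamma,2M)$ to $b$ and to $C-n+1$ controls, called candidates. The other $n-1$ controls have loading $(\gamma,M)$. The right controls are these $n-1$ and one uniformly chosen candidate $j$. Their group is dampened in one fixed low period. The remaining controls form a group dampened at $T$.

An error of at most $\tau$ requires
$$M(1-\hat w_j)\le\tau+2\max_{i,t}|\epsilon_{it}|.\tag{S3}$$
As $M\to\infty$, it therefore requires $\hat w_j>1/2$, outside an event of vanishing probability. Given the pre-treatment data, $j$ is uniform among the candidates that are zero in the fixed period. Hence
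$$R_{\rm sc}\ge\tfrac12\{1-(1-p)^{C-n}\},$$
which is at least a constant times $\min(1,Cp)$. We may now assume $Cp\le1$.

*The term $TC^{n-1}p^n$.* Give loading $(\gamma,2M)$ to $b$ and to controls 1 and 2, and $(\gamma,M)$ to the others. Among the others, fix disjoint sets $U_1,U_2$ of size $m=\lfloor C/2\rfloor-1$.

Under the prior $P_j$, control $j$ and a uniform $(n-1)$-subset of $U_j$ form the only wrong group. It is dampened at a uniformly chosen low period and at $T$. By the argument for (S3), success requires $\hat w_1>1/2$ under $P_2$ and $\hat w_2>1/2$ under $P_1$.

Let $Z_j$ be the pre-treatment likelihood ratio of $P_j$ against the law with no wrong group. Under that law, $Z_1$ and $Z_2$ are i.i.d. Two independent draws from $P_j$ use the same low period with probability $1/s_0$, so (S1) gives
$$\mathbb EZ_1^2\le1+\frac1{s_0p}\Big(1+\frac n{mp}\Big)^{n-1}\le1+\frac{O(1)}{TC^{n-1}p^n}.$$
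As $M\to\infty$, the two failure probabilities sum to at least $\mathbb E\min(Z_1,Z_2)-o(1)$. Now apply (S2). ∎

**Proof of the lower bound in Theorem 1(a).** For $C>T$, the bound follows from part (b). Let $C\le T$. For large $T$ we have $2\bar\epsilon\le\tau\le T^{1/4}$, so it suffices to treat the tolerance $T^{1/4}$.

Use the priors $P_1,P_2$ above, and define the scores $\psi_j=\pi_j(y_b,y_j)+\|y_j-y_b\|^2$. Suppose the estimator succeeds under $P_2$ and that $\mathcal N$ occurs. As in (S3), $M(1-\hat w_1)\le2T^{1/4}$. Write $\sum_c\hat w_cy_c=y_1+\xi$. Then
$$\xi=-a\mathbf 1_{\rm high}+o(1),\qquad 0\le a\le2T^{1/4},$$
uniformly as $M\to\infty$. Here $\mathbf 1_{\rm high}$ is the indicator vector of the high pre-treatment periods.

For large $M$, moving weight $1/2$ from control 1 to control 2 is feasible. It cannot decrease (1), and expanding the squares gives
$$\psi_2-\psi_1\ge\tfrac12\|y_2-y_1\|^2-2\langle\xi,y_2-y_1\rangle .$$

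On $\mathcal N$, the vector $y_2-y_1$ is bounded uniformly in $M$. For large $M$, its high coordinates equal $\epsilon_{2t}-\epsilon_{1t}$. By Gaussian and chi-square tail bounds,
$$\|y_2-y_1\|^2\ge s_0\qquad\text{and}\qquad|\langle\mathbf 1_{\rm high},y_2-y_1\rangle|\le T^{2/3}$$
outside a further event of probability $\eta/2$, for large $T$. Therefore $\psi_2-\psi_1\ge s_0/2-4T^{11/12}-o(1)>0$.

Up to probability $\eta$, success thus requires $\psi_1<\psi_2$ under $P_2$. By symmetry, it requires $\psi_2<\psi_1$ under $P_1$. The scores depend only on $(y_b,y_1,y_2)$. For these three rows, the likelihood ratio of $P_j$ is the number of low zeros of control $j$ divided by $s_0p$. Its second moment is at most $1+1/(s_0p)$. By (S2),
$$R_{\rm pw}\ge\frac1{4\{1+1/(s_0p)\}}-\eta .\qquad∎$$

**Proof of Lemma 3.** We may assume $mp\le1$ and $D\ge1$. Let $X$ be the set of zero cells, and let $X^t$ be the set of units that are zero at $t$. Identify a schedule with its graph, and put $t^*=\omega(1)$.

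*Step 1: under $P$, a short list is unlikely to contain $t^*$.* This step uses the planting argument of Mossel et al. (2022). Let $\omega''$ be an independent uniform schedule, and define
$$Z=\mathbb E_{\omega''}\big[p^{-nm}I\{\omega''\subseteq X\}\big],\qquad \tilde Z=\mathbb E_{\omega''}\big[p^{-nm}I\{\omega''\subseteq X\}\,e^{|\omega\cap\omega''|}\big].$$
Since $Z$ is the likelihood ratio of $P$ against pure noise, $\mathbb E_P\log Z\ge0$. Let $\omega'$ be a draw from the posterior of $\omega$ given $X$. Two applications of Jensen's inequality give
$$\mathbb E|\omega\cap\omega'|\le\mathbb E\log(\tilde Z/Z)\le\log\mathbb E\tilde Z=\log\mathbb E\,(e/p)^{|\omega\cap\omega''|}.$$

Fix $\omega$ and a set $G$ of $j$ units that meets $k$ of its blocks. The schedule $\omega''$ uses the corresponding $k$ periods with probability at most $(m/s)^k$. Given this, it agrees with $\omega$ on $G$ with probability at most
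$$\frac{n^j}{nm(nm-1)\cdots(nm-j+1)}\le(e/m)^j .$$
Summing over $G$, block by block,
$$\mathbb E\,(e/p)^{|\omega\cap\omega''|}\le\Big\{1+\frac ms\Big(1+\frac{e^2}{mp}\Big)^n\Big\}^m\le\exp(9^nm/D).$$

Let $\rho_t=P(t^*=t\mid X)$. By symmetry among the units,
$$\mathbb E\sum_t\rho_t^2=\frac{\mathbb E|\omega\cap\omega'|}{nm}\le\frac{9^n}D .$$
By Cauchy–Schwarz, any list of periods $\mathcal L=\mathcal L(X)$ and any $\kappa>0$ satisfy
$$P(t^*\in\mathcal L,\ |\mathcal L|\le\kappa)\le3^n\sqrt{\kappa/D}.\tag{S4}$$

*Step 2: isolating the missing block.* Let $B$ be the set of the $n-1$ other units in the block of unit 1. Call $t$ *light* if $|X^t\setminus\{1\}|\le n-1$. Let $\mathcal H$ record the periods that are not light, together with their sets $X^t$. Let $k$ now denote the number of light periods.

Under $Q$, no forced period is light. So, given $\mathcal H$, the sets $X^t$ at light periods are i.i.d. and independent of $B$. Their law $\nu$ is the noise law conditioned on being light.

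Define $\tilde P$ as follows. Draw $(X,B)$ from $Q$, choose a light period $t^*$ uniformly, and overwrite $X^{t^*}$ by $B\cup\{1\}$. If $k=0$, do nothing and regard $t^*$ as belonging to no list. This operation leaves $\mathcal H$ unchanged.

To generate $P$ from $Q$, one instead chooses $t^*$ uniformly among the unforced periods and adds $B\cup\{1\}$ to $X^{t^*}$. Couple the two choices by keeping this period when it is light and redrawing uniformly among light periods otherwise. The results agree if $X^{t^*}$ was empty, which has probability at least $1-nmp$. So the laws of $(X,t^*)$ under $P$ and $\tilde P$ are within $nmp$ in total variation.

Given $\mathcal H$, let $g$ be the density, with respect to $\nu$, of the conditional law of $B\cup\{1\}$. For $k\ge1$,
$$\frac{d\tilde P}{dQ}(X)=\frac1k\sum_{t\text{ light}}g(X^t).$$
For $k=0$ the ratio is one, and this case contributes nothing to $\mathrm{TV}(\tilde P,Q)$.

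*Step 3: truncating the likelihood ratio.* Put $\alpha=D^{-1/3}$ and $\mathcal L=\{t\text{ light}:g(X^t)>\alpha k\}$. Since $\int g\,d\nu=1$, Markov's inequality gives $\mathbb E_{\tilde P}|\mathcal L|\le1+1/\alpha\le2/\alpha$. Hence $\tilde P(|\mathcal L|>2/\alpha^2)\le\alpha$. By (S4) and the coupling,
$$\tilde P(t^*\in\mathcal L)\le\alpha+nmp+\frac{3^n\sqrt2}{\alpha\sqrt D}.$$

For $k\ge1$, let $W=k^{-1}\sum_{t\text{ light}}g(X^t)I\{t\notin\mathcal L\}$. Then
$$W\le\frac{d\tilde P}{dQ},\qquad\mathbb E_Q[W\mid\mathcal H]=1-\tilde P(t^*\in\mathcal L\mid\mathcal H),\qquad\mathrm{Var}_Q(W\mid\mathcal H)\le\alpha .$$
Consequently,
$$\mathrm{TV}(\tilde P,Q)=\mathbb E_Q\Big(1-\frac{d\tilde P}{dQ}\Big)_+\le\sqrt\alpha+\tilde P(t^*\in\mathcal L).$$
Adding $\mathrm{TV}(P,\tilde P)\le nmp$ gives $\mathrm{TV}(P,Q)\le2nmp+(2+3^n\sqrt2)D^{-1/6}$, which implies the claim. ∎

**Proof of Theorem 2(a).** Give every unit the loading $(\gamma,M)$. We construct priors $\Pi_0,\Pi_1$ with $q_{bT}=a$ under $\Pi_a$. The counterfactual is then $0$ under $\Pi_1$ and $\max(M+\epsilon_{bT},0)$ under $\Pi_0$. Letting $M\to\infty$ gives
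$$2R_{\rm all}\ge1-\mathrm{TV}(\Pi_0,\Pi_1),$$
where the distance is between the laws of the observed data. It suffices to make this distance vanish. By passing to subsequences, we may assume that $Cp\to\infty$ or that $Cp$ is bounded.

*Case 1: $Cp\to\infty$.* Split the controls into sets $U_0,U_1$ of size at least $\lfloor C/2\rfloor\ge2n$, and fix two low periods $t_0,t_1$. Controls in $U_a$ are dampened at $t_a$ and have $q_{cT}=a$. Under $\Pi_a$, a uniform $n$-subset of $U_a$ is dampened at $t_{1-a}$ as well, and this subset forms $b$'s group. There are three groups.

By (S1), the chi-square divergence of $\Pi_a$ from the law in which no control receives the extra dampening is at most $(1+n/(|U_a|p))^n-1\to0$. That reference law is the same for both values of $a$, so $\mathrm{TV}(\Pi_0,\Pi_1)\to0$.

*Case 2: $Cp$ is bounded.* Now $D_0=TL^{n-1}p^n\to\infty$. Increasing $\gamma$ shrinks $\Theta$, so we may replace $p$ by $pD_0^{-1/(2n)}$. After this change, $Lp\to0$ and $TL^{n-1}p^n\to\infty$. In particular, $Tp\to\infty$ and $L/T\to0$.

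Let $m=\lfloor(L-1)/2\rfloor$ and $s=\lfloor(s_0-1)/2\rfloor$, so that $s\ge m$ eventually. Take disjoint sets $U_0,U_1$ of $nm$ controls each, with $q_{cT}=a$ on $U_a$. Assign to each set its own $s$ low periods. The remaining controls, at least $n$ in number, form one group that is dampened in a further low period and is the same under both priors.

Draw independent uniform schedules on $U_0$ and $U_1$. Each block is a group, dampened in its scheduled period, with one exception. Under $\Pi_a$, the block containing the first control of $U_a$ is dampened in no low period, and it is $b$'s group. There are $2m+1\le L$ groups, and their patterns are distinct.

The zero arrays of $U_0$ and $U_1$ on their own periods have law $Q\otimes P$ under $\Pi_0$ and $P\otimes Q$ under $\Pi_1$. Given these arrays, the rest of the observed data has the same law under both priors. Hence $\mathrm{TV}(\Pi_0,\Pi_1)\le2\,\mathrm{TV}(P,Q)$, which tends to zero by Lemma 3. ∎

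## S3 Proofs of the Corollaries

Let $N\to\infty$ and $\gamma=\sqrt{2\log N}\pm\varepsilon$, with $\varepsilon>0$ fixed. The Gaussian tail expansion gives
$$Np=\exp\{\mp\varepsilon\sqrt{2\log N}+O(\log\log N)\}.$$
Every $N$ in Table 1 satisfies $\ell\le(n+1)\log N$. So $\ell Np\to0$ with the plus sign, and $Np\to\infty$ with the minus sign. Substituting into Theorems 1 and 2 proves Corollary 1.

For Corollary 2, take $N=T\max(C,T)$ for pairwise penalties and $N=CT$ for general synthetic controls. With the plus sign, the upper bounds of Theorem 1 are $o(1/T)$. For the term $TC^{n-1}p^n=o(T^{1-n})$, this uses $n\ge2$. With the minus sign, $T$ times each lower bound diverges. The minimax failure probabilities are nonincreasing in $\gamma$, so the result follows. ∎
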